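# A finite-sample Wilks inequality and p-value model selection in logistic regression with normal regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selection rules based on p-values use the extreme tail of the likelihood ratio statistic, whose chi-square approximation fails when regressors are numerous. We show that Wilks' theorem survives as an inequality if the deviance of a regressor is measured by the expected number of artificial noise regressors it outperforms. If the tested regressor is irrelevant and follows a normal linear model given the others, this number is stochastically at most $\chi^2_1$. This holds for every sample size, every dimension and every finite convex loss bounded from below, whether or not the maximum likelihood estimator exists. It yields a test of level at most $\alpha$ requiring $O(\log(1/\alpha))$ refits.

We then consider logistic models with a normal design and dimension proportional to the sample size. Below the separation threshold the inequality is asymptotically an equality far into the tail. There we give a signal condition for consistency of the resulting greedy rule, which is sharp when the true model has subpolynomial size. For a fixed number of nonvanishing effects the rule remains consistent at the separation threshold and beyond it, up to a second explicit threshold.

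**Keywords:** logistic regression, model selection, p-values, Wilks' theorem, complete separation, greedy search

## 1 Introduction

Mielniczuk and Teisseyre [10] studied selection of a logistic model by chi-square p-values of likelihood ratio test (LRT) statistics. They combined it with greedy search, in particular with ordering the variables by their drop-one deviances (cf. [19]). Their interest was in a large number $M$ of potential regressors, but their consistency theorem concerns fixed $M$. Its counterpart for linear models [11] allows $M$ to grow at a restricted rate.

For large $M$ the p-values themselves become the obstacle. A selection rule needs them at levels of order $1/M$, where weak convergence gives no information. When $M/n$ has a positive limit, the LRT statistic is not even asymptotically chi-square. For normal designs it converges to a multiple of a chi-square variable, and the multiplier depends on the unknown signal strength [13, 14, 18]. Sur and Candès [13] stress the importance of the tails of this approximation and examine them by simulation. For still larger $M/n$ the classes are separable [5] and that theory does not apply.

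The available finite-sample results are of a different kind. The bounds in [2] justify the chi-square approximation for $M=o(n^{1/14})$. In [6] the worst-case quantiles of the likelihood ratio for the whole parameter vector are found up to universal constants.

We prove that the null laws of LRT statistics with *different degrees of freedom* obey a universal comparison when the tested regressors are normal. The extremal case is the chi-square family. Consequently a central quantile for many degrees of freedom bounds an extreme quantile for one. For example, suppose that a regressor lowers the deviance by more than 31 artificial normal regressors do, with probability at least $1/2$ over their draw. Then its exact p-value is below $4\cdot10^{-8}$. The responses, the other regressors and the sample size are arbitrary.

The comparison gives p-values which are valid at all levels (Theorem 1) and asymptotically exact far into the tail below the separation threshold (Theorem 2). For normal designs, a greedy rule based on them is consistent in proportional dimension under a signal condition (Theorem 3). For fixed effects it is consistent also in a range where the full model separates the data (Theorem 4).

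Several ingredients come from earlier work.

- Artificial variables have been used to tune selection procedures, see e.g. [17].
- Resampling the tested regressor is the conditional randomization test of [4]. Its Monte Carlo form needs at least $1/\alpha-1$ refits to reach level $\alpha$. In [9] this cost is avoided by using a statistic linear in the tested regressor, whereas we keep the LRT statistic.
- Conic integral geometry [1] was applied to separation in [5].
- The geometric inequality behind Theorem 1 is a dimension-free relative of the spherical quermassintegral inequalities obtained by curvature flows in [7]. We derive it from the mixed volume representation of Takemura and Kuriki [15]. We claim no priority for the geometry, only for its statistical consequences.

Section 2 defines the p-values and the selection rule. Section 3 states the results and proves the main inequality. Section 4 contains examples and limitations. The asymptotic proofs are in the Appendix.

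## 2 Logistic regression model and selection rule

### 2.1 Logistic regression model

Let $Y\in\{0,1\}^n$ be the response vector and $X$ the $n\times M$ design matrix with rows $x_i'$. In the logistic model $P(y_i=1\mid x_i)=g(x_i'\beta)$, where $g(u)=1/(1+e^{-u})$. The true model is $t=\{j:\beta_j\ne0\}$ and the full model is $f=\{1,\dots,M\}$. The negative log-likelihood of a linear predictor $\eta\in\mathbf R^n$ is

$$L(\eta)=\sum_{i=1}^n\{\log(1+e^{\eta_i})-y_i\eta_i\}. \tag{1}$$

For a matrix $X_0$, called the base, put $L^*(X_0)=\inf_b L(X_0b)$. The infimum need not be attained. The deviance of additional columns $Z$ is

$$D(Z)=2[L^*(X_0)-L^*(X_0,Z)].$$

We write $D_j$ for the deviance of column $j$ of $X$ when the base consists of all other columns.

As in [10], let $p(x|k)=P(\chi^2_k\ge x)$. With $p(x|0)=0$, integration by parts gives, for $x>0$ and $k\ge2$,

$$p(x|k)-p(x|k-2)=C(x,k):=\frac{e^{-x/2}(x/2)^{k/2-1}}{\Gamma(k/2)}. \tag{2}$$

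In particular $P(\chi^2_{2i}<x)=P(\mathrm{Poisson}(x/2)\ge i)$ for $i\ge1$.

### 2.2 P-values calibrated by noise variables

Fix $Y$ and $X_0$. Let $z_1,z_2,\dots$ be independent $N(0,I_n)$ vectors and put $N_k=D(z_1,\dots,z_k)$. The sequence $N_k$ is nondecreasing. Define

$$J(d)=\#\{i\ge1:N_{2i}<d\},\qquad \Psi(d)=2\,\mathbf E J(d),$$

where the expectation is over the noise vectors only. Thus $\Psi(d)$ is the expected number of noise variables, added in pairs, which jointly fail to reach deviance $d$. If $N_k$ had the $\chi^2_k$ law for every $k$, we would have $\Psi(d)=d$.

Let $D$ be the observed deviance of a tested column. Compute $J(D)$ for $B$ independent noise sequences and let $S$ be the sum of the results. Our p-value is

$$\hat p=G_B(S),\qquad G_B(s)=P(\chi^2_{2s}\le B\chi^2_1),\quad G_B(0)=1,$$

where the two chi-square variables are independent. The function $p(x|1)$ is convex and at most $e^{-x/2}$. Hence

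$$p(2s/B\,|\,1)\le G_B(s)\le(1+1/B)^{-s}\le e^{-s/(B+1)}. \tag{3}$$

Deciding whether $\hat p\le\alpha$ therefore takes at most $\lceil(B+1)\log(1/\alpha)\rceil+B$ fits involving noise variables.

### 2.3 Selection rule based on a restricted search

Let $\hat p_j$ be the p-value of $D_j$. As in the initial ordering (IO) method of [10], arrange the variables by decreasing $D_j$, breaking ties by index. The selected model $\hat t$ is the longest initial segment of this list on which $\hat p_j\le\alpha/M$. At most $|\hat t|+1$ p-values have to be computed.

For comparison, $BIC_{IO}$ denotes the initial segment $A$ minimizing $2L^*(X_A)+|A|\log n$.

## 3 Properties of the p-values and consistency of the rule

Throughout, $|\cdot|$ is the Euclidean norm or cardinality, $\|\cdot\|$ is the operator norm, and $c,C$ are positive constants which may change from line to line. "With high probability" means with probability tending to 1.

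The null hypothesis for a tested column is the following.

**(N)** Given $(Y,X_0)$, the tested column has law $N(X_0a,\tau^2I_n)$ for some unknown $a$ and $\tau>0$.

Nothing is assumed about $Y$ or $X_0$. Define $x_k(d)\in[0,\infty]$ by

$$p(x_k(d)|k)=P(N_k\ge d\mid Y,X_0).$$

This is the exact p-value of $d$ for $k$ degrees of freedom, expressed on the chi-square scale.

**Theorem 1** *Let $n$, $Y$ and $X_0$ be arbitrary. Let $L$ be (1) or any other finite convex function bounded from below, possibly depending on $(Y,X_0)$.*

*(i) If $k>l\ge1$ and either $l=1$ or $k-l$ is even, then $x_k(d)\le x_l(d)$ for all $d$.*

*(ii) Under (N), $P(\Psi(D)\ge x\mid Y,X_0)\le p(x|1)$ for all $x\ge0$.*

*(iii) Under (N), $P(\hat p\le u\mid Y,X_0)\le u$ for all $u\in[0,1]$ and $B\ge1$.*

The theorem thus also covers probit, Poisson and quantile regression, the hinge loss and the Cox partial likelihood.

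**Corollary 1** *Let the pairs $(x_i,y_i)$ be i.i.d., with $x_i\sim N(0,\Sigma)$ for an unknown nonsingular $\Sigma$. Suppose that $y_i$ depends on $x_i$ only through the coordinates in $t$. Then $P(\hat t\subseteq t)\ge1-\alpha$ for all $n$, $M$ and $B$.*

Indeed, (N) holds for each $j\notin t$, and the union bound applies.

From now on $L$ is the logistic loss (1). Call $(Y,X_0)$ **$K$-regular** if the column space of $X_0$ has a basis matrix $\Xi_0$ with at most $n/2$ columns such that:

- $\|\Xi_0\|\le K\sqrt n$;
- the function $b\mapsto L(\Xi_0b)$ has a minimizer $\hat b$ with $|\hat b|\le K$;
- its Hessian is at least $(n/K)I$ on the ball $|b-\hat b|\le1$.

For the consistency results we use the following condition.

**(A)** The observations are i.i.d. from the logistic model with $x_i\sim N(0,\Sigma)$, where $\Sigma=\Sigma_n$ is nonsingular. Moreover, $M/n\to\kappa\in(0,\infty)$ and $\beta'\Sigma\beta\to\gamma^2\in(0,\infty)$.

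No bounds on the eigenvalues of $\Sigma$ are imposed. Let $\tau_j^2=1/(\Sigma^{-1})_{jj}$ and $\theta_j=\tau_j\beta_j$.

Let $Z,Z',V$ be independent, where $Z,Z'$ have the standard normal density $\varphi$ and $V$ has density $2g(\gamma v)\varphi(v)$. For $q\in[0,1]$ put

$$V_q=\sqrt{1-q}\,V+\sqrt q\,Z',\qquad h(q)=\min_{a\in\mathbf R}\mathbf E(Z-aV_q)_+^2 .$$

Then $\kappa^*=h(0)<1/2$ is the separation threshold of [5].

We use the following result ([18], Lemma 3.1, building on [13]). Put $\theta=\Sigma^{1/2}\beta$. Under (A) with $\kappa<\kappa^*$, the maximum likelihood estimator $\hat\theta$ of $\theta$ exists with high probability. Write $\hat\theta=\mu_n\theta+\hat\theta_\perp$ with $\hat\theta_\perp\perp\theta$. Then

$$\mu_n\xrightarrow{P}\mu_*,\qquad|\hat\theta_\perp|^2\xrightarrow{P}\kappa\sigma_*^2, \tag{4}$$

where $\mu_*,\sigma_*>0$ depend only on $(\kappa,\gamma)$.

The next theorem shows that the chi-square bound in Theorem 1 cannot be improved.

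**Theorem 2** *Assume (N) and that, for some fixed $K$, $(Y,X_0)$ is $K$-regular with high probability. Then*

$$\frac{P(\Psi(D)\ge x)}{p(x|1)}\to1\quad\text{uniformly in }0\le x\le n^{1/8}.$$

*For $1\le B\le n$ we also have $P(\hat p\le u)/u\to1$, uniformly over the values $u=G_B(s)\ge\exp(-n^{1/8})$. Under (A) with $\kappa<\kappa^*$ this applies to every $j\notin t$.*

**Theorem 3** *Assume (A) with $\kappa<\kappa^*$. Let $B\to\infty$, $B\le n$, $\alpha=\alpha_n\to0$ and $\log\alpha_n=o(\log M)$. Put*

$$w_n=\frac{n\mu_*^2\min_{j\in t}\theta_j^2}{2\sigma_*^2\log M}.$$

*(i) If $|t|\le M^{\vartheta+o(1)}$ for some $\vartheta\in[0,1]$ and $\liminf w_n>(1+\sqrt\vartheta)^2$, then $P(\hat t=t)\to1$.*

*(ii) If $\limsup w_n<1$, then $P(\hat t=t)\to0$.*

For $|t|=M^{o(1)}$ the two conditions match. The rule uses none of $\Sigma$, $\gamma$, $\mu_*$ and $\sigma_*$.

**Theorem 4** *Assume (A), let $t$ be fixed, and suppose that $\theta_j^2/\gamma^2\to q_j>0$ for $j\in t$. Let $B$ be fixed and $1/n\le\alpha_n\to0$. Put $\kappa^{**}=\min_{j\in t}h(q_j)$. Then $\kappa^*<\kappa^{**}\le1/2$, and the following hold.*

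*(i) If $\kappa<\kappa^{**}$, including the case $\kappa=\kappa^*$, then $P(\hat t=t)\to1$.*

*(ii) If $\kappa^*<\kappa<\kappa^{**}$, then with high probability $t=\{j:D_j>0\}=BIC_{IO}$.*

*(iii) If $\kappa>\kappa^{**}$, then with high probability $D_j=0$ for all $j\notin t$ and for some $j\in t$. Hence $P(\hat t=t)\to0$.*

We prove Theorem 1 here. It rests on the following geometric fact.

**Proposition 1** *Let $\mathcal C\subset\mathbf R^n$ be a pointed polyhedral cone with nonempty interior. Let $P_k$ be the probability that the span of $z_1,\dots,z_k$ meets $\mathcal C\setminus\{0\}$, with $P_0=0$.*

*(a) The sequence $\Gamma(k/2)(P_k-P_{k-2})$ is positive and log-concave for $2\le k\le n+1$, and vanishes for larger $k$.*

*(b) If $P_1\ge p(x|1)$, then $P_2\ge p(x|2)$.*

**Proof of Proposition 1** Let $\mathcal C^\circ$ be the polar cone, and let $\Pi,\Pi^\circ$ be the projections onto $\mathcal C,\mathcal C^\circ$. The intrinsic volume $v_i$ is the probability that $\Pi z_1$ lies in the relative interior of an $i$-dimensional face. It is positive for $0\le i\le n$, and we set it to zero otherwise. The conic Crofton and Gauss–Bonnet formulas ([1], Section 5) give

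$$P_k=2(v_{n-k+1}+v_{n-k+3}+\cdots),\qquad k\ge0.$$

Thus $P_k-P_{k-2}=2v_{n-k+1}$.

(a) Let $\mathcal B$ be the unit ball of $\mathbf R^n$, and let $b_i$ be the volume of the unit ball of $\mathbf R^i$. We have $x=\Pi x+\Pi^\circ x$, $|\Pi x|=\mathrm{dist}(x,\mathcal C^\circ)$ and $|\Pi^\circ x|=\mathrm{dist}(x,\mathcal C)$. Therefore, for $s,u>0$,

$$s(\mathcal C\cap\mathcal B)+u(\mathcal C^\circ\cap\mathcal B)=\{x:|\Pi x|\le s,\ |\Pi^\circ x|\le u\}.$$

Decompose $\mathbf R^n$ into the orthogonal sums of the faces of $\mathcal C$ and their normal cones. This shows that the set above has volume

$$\sum_{i=0}^n v_i\,b_ib_{n-i}\,s^iu^{n-i}.$$

Hence the numbers $v_ib_ib_{n-i}/\binom ni$ are the mixed volumes of two convex bodies, as in [15]. By the Alexandrov–Fenchel inequality ([12], Section 7.3) they form a log-concave sequence.

Since $i!\,b_i=2^i\pi^{(i-1)/2}\Gamma(\frac{i+1}2)$, the sequence $v_i\Gamma(\frac{i+1}2)\Gamma(\frac{n-i+1}2)$ is log-concave. It remains so after division by the log-convex sequence $\Gamma(\frac{i+1}2)$. Substituting $i=n-k+1$ proves (a).

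(b) Write $P_1=p(a^2|1)$ with $0\le a\le\sqrt x$. The Gaussian measure of $\mathcal C$ is $P_1/2=P(Z>a)$. The number $P_2=2v_{n-1}$ is the sum of the $(n-1)$-dimensional Gaussian measures of the facets. So the Gaussian perimeter of $\mathcal C$ equals $P_2/\sqrt{2\pi}$. By the Gaussian isoperimetric inequality [3] it is at least $\varphi(a)$. Thus $P_2\ge e^{-a^2/2}\ge p(x|2)$. □

**Proof of Theorem 1** We first show that, for a cone as in Proposition 1 and for $k,l$ as in (i),

$$P_l=p(x|l)\quad\Longrightarrow\quad P_k\ge p(x|k). \tag{5}$$

We may assume $P_l<1$, so that $0<x<\infty$. Put $e_i=P_i-p(x|i)$ for $i\ge0$ and $\delta_i=e_i-e_{i-2}$ for $i\ge2$. Then $e_0=e_l=0$ and $e_i\to0$ as $i\to\infty$.

By (2) and Proposition 1(a), the ratio $(P_i-P_{i-2})/C(x,i)$ is log-concave in $i$. Hence $\{i:\delta_i\ge0\}$ is an interval. This interval contains some $i\le\max(l,2)$, for the following reasons.

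- If $l$ is even, then $\delta_2+\delta_4+\dots+\delta_l=0$.
- If $l$ is odd and $e_1\ge0$, then $\delta_2=e_2\ge0$ by Proposition 1(b).
- If $l$ is odd and $e_1<0$, then $l\ge3$ and $\delta_3+\delta_5+\dots+\delta_l=-e_1>0$.

Consequently, for $i>l$, once $\delta_i$ is negative it stays negative. The sequence $e_l,e_{l+2},e_{l+4},\dots$ therefore starts at 0, is first nondecreasing and then decreasing, and tends to 0. So it is nonnegative. If $l=1$, the same argument applies to $e_0,e_2,e_4,\dots$. This proves (5).

(i) The profile loss

$$\ell(\eta)=\inf_bL(X_0b+\eta)$$

is finite and convex. For $d\ge0$, the set $\{\eta:2[\ell(0)-\ell(\eta)]>d\}$ is open and convex and does not contain 0. Let $O$ be the set of positive multiples of its elements. Then $N_k>d$ if and only if the span of $z_1,\dots,z_k$ meets $O$.

Suppose that $O$ is nonempty, and let $\mathcal C_m$ be the cone generated by the first $m$ terms of a dense sequence in $O$. For large $m$ it satisfies the assumptions of Proposition 1, and $\mathcal C_m\setminus\{0\}$ increases to $O$.

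Implication (5) is an inequality between chi-square quantiles of $P_k$ and $P_l$. These quantiles are continuous maps from $[0,1]$ to $[0,\infty]$. The inequality therefore passes to the limits $P(N_k>d)$ and $P(N_l>d)$. If $O$ is empty, both limits are zero and it holds trivially.

Letting $d'\uparrow d$ in the inequality for the events $\{N_k>d'\}$ and $\{N_l>d'\}$ gives (i) for $d>0$. For $d\le0$ both sides of (i) vanish.

(ii) By (i), for every $i\ge1$,

$$P(J(d)\ge i)=P(N_{2i}<d)\le P(\chi^2_{2i}<x_1(d)).$$

So $J(d)$ is stochastically at most $\mathrm{Poisson}(x_1(d)/2)$, and $\Psi(d)\le x_1(d)$.

The deviance depends only on the column spaces. Under (N), $D$ thus has the conditional law of $N_1$. An exact p-value is stochastically at least uniform, so $x_1(D)$ is stochastically at most $\chi^2_1$. This proves (ii).

(iii) Given the data, $S$ is stochastically at most $\mathrm{Poisson}(Bx_1(D)/2)$. Hence $P(S\ge s\mid Y,X_0)\le G_B(s)$ for all $s$. As $G_B$ is decreasing, (iii) follows. □

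## 4 Examples and limitations

Some calibration is unavoidable at the generality of Theorem 1. Let the columns of $X_0$ span the orthogonal complement of the vector $(2y_i-1)_{i\le n}$. Then $L^*(X_0)=n\log2$, while one further normal column separates the data. A null variable has deviance $2n\log2$ with probability one, and its nominal chi-square p-value is exponentially small. Here $\Psi(D)=0$ and $\hat p=1$.

The example in the Introduction follows from Theorem 1(i). The median of $\chi^2_{31}$ exceeds $30.3$, and $p(30.3|1)<4\cdot10^{-8}$. For the implementable test with $B=10$ at level $5\cdot10^{-8}$, bound (3) gives at most 195 refits. The ordinary Monte Carlo test requires about $2\cdot10^7$.

Model S1 of [10] has one true variable and independent normal regressors. There $q_1=1$ and $\kappa^{**}=1/2$. Thus $\hat t$ is consistent for every $0<\kappa<1/2$, although the full model separates the data as soon as $\kappa>\kappa^*$.

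Our validity results require the normality assumption (N) on the tested column. The consistency results require the normal logistic model (A). The constant in Theorem 3 describes the rule $\hat t$ and is not claimed to be optimal among all procedures. The case $\kappa=\kappa^{**}$ is not settled.

## Appendix

We use standard Gaussian concentration, net and singular value bounds (see [16]). The following proposition is a quantitative form of the quadratic expansions used in [13, 14].

**Proposition 2** *Let $(Y,X_0)$ be $K$-regular and $n$ large. Let $r$ be the residual vector of the base fit. Put $\zeta_i=z_i'r/|r|$; these variables are independent and standard normal. There is a number $\nu=\nu(Y,X_0)$ such that $|r|^2/n$, $\nu/n$ and $\omega=|r|^2/\nu$ lie in $[c,C]$, and the following holds with probability at least $1-\exp(-cn^{1/5})$. For all $k\le n^{1/6}$,*

$$\Big|N_k/\omega-\sum_{i\le k}\zeta_i^2\Big|\le\varepsilon_n:=Cn^{-1/5}, \tag{6}$$

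*and the fitted coefficient of $z_1$ in the model $(X_0,z_1)$ is $\zeta_1|r|/\nu+O(n^{-3/5})$. The constants depend only on $K$.*

**Proof of Proposition 2** The function $b\mapsto L(\Xi_0b+\eta)$ is coercive and has a positive definite Hessian, so it has a smooth minimizer $b(\eta)$. Let $W$ be the diagonal matrix of the weights $g'$ at this fit, and let $H=\Xi_0'W\Xi_0$. Then $\nabla\ell(0)=-r$ and

$$\nabla^2\ell(\eta)=W-W\Xi_0H^{-1}\Xi_0'W=W^{1/2}(I-P)W^{1/2}, \tag{7}$$

where $P$ is an orthogonal projection of rank at most $n/2$. In particular $0\le\nabla^2\ell\le I/4$.

Put $\nu(\eta)=\mathrm{tr}\,\nabla^2\ell(\eta)$ and $\nu=\nu(0)$. At least $3n/4$ coordinates of $\Xi_0\hat b$ are bounded in absolute value by $2K^2$. The numbers $1-P_{ii}$ lie in $[0,1]$ and sum to at least $n/2$. Hence $|r|^2\ge cn$ and $\nu\ge cn$. The upper bounds are immediate.

We claim that for all $\eta$

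$$|\nu(\eta)-\nu|\le C\sqrt n\,|\eta|. \tag{8}$$

It suffices to consider $|\eta|\le c\sqrt n$. Strong convexity then gives $|b(\eta)-\hat b|\le C|\eta|/\sqrt n\le1$. So the weights change by at most $C\sqrt n|\eta|$ in the $\ell_1$ norm. Consequently $H$ and $\Xi_0'W^2\Xi_0$ change by at most $Cn^{3/2}|\eta|$ in the nuclear norm. Both matrices have operator norm at most $Cn$, and $\|H^{-1}\|\le K/n$. Now (8) follows from the identity $\nu(\eta)=\mathrm{tr}\,W-\mathrm{tr}(H^{-1}\Xi_0'W^2\Xi_0)$.

Let $R(\eta)=\ell(\eta)-\ell(0)+r'\eta$, $z\sim N(0,I_n)$ and $a>0$. Gaussian integration by parts gives $\frac d{da}\mathbf ER(az)=a\,\mathbf E\nu(az)$. By (8),

$$\mathbf ER(az)=\nu a^2/2+O(na^3).$$

We have $0\le R(az)\le a^2|z|^2/8$. On the ball $|z|\le2\sqrt n$ the map $z\mapsto R(az)$ is Lipschitz with constant $a^2\sqrt n/2$. Put $u=n^{1/10}$. Gaussian concentration, applied to a Lipschitz extension from this ball, gives

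$$P\big(|R(az)-\mathbf ER(az)|>a^2\sqrt n\,u\big)\le Ce^{-cu^2}.$$

Let $Z=(z_1,\dots,z_{k_n})$ with $k_n=\lfloor n^{1/6}\rfloor$, and let $a_0=C_1u/\sqrt n$ for a large constant $C_1$. Apply the last two displays to $Zw$, with $w$ ranging over an $n^{-2}$-net of the ball $|w|\le a_0$. The net has $\exp(O(k_n\log n))=\exp(o(u^2))$ points. On the event $\|Z\|\le2\sqrt n$, the functions $R(Zw)$ and $\nu|w|^2$ are $Cn$-Lipschitz on this ball.

Thus, with the stated probability, $|\zeta|\le u$ and

$$\ell(Zw)-\ell(0)=-|r|\,\zeta'w+\nu|w|^2/2+O(n^{-1/5})\quad\text{for all }|w|\le a_0 .$$

Over the first $k$ coordinates, the quadratic is minimized at $|r|(\zeta_1,\dots,\zeta_k)/\nu$. This point has norm at most $a_0/2$ if $C_1$ is large. By convexity, the minimizer of $\ell(Zw)$ over these coordinates lies within $O(n^{-3/5})$ of it. The two minimal values differ by $O(n^{-1/5})$. □

The partial sums $\zeta_1^2+\dots+\zeta_{2i}^2$ form a Poisson process of rate $1/2$. Hence (6) has the following consequence for a regular base.

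**(P)** If $0\le d/\omega\le n^{1/7}$, then outside an event of probability at most $\exp(-cn^{1/6})$, $J(d)$ lies between two Poisson variables with means $(d/\omega-\varepsilon_n)_+/2$ and $(d/\omega+\varepsilon_n)/2$. Both are functions of the noise sequence.

Under (A) we use whitened coordinates. The matrix $\Xi=X\Sigma^{-1/2}$ has independent standard normal entries. Omitting variable $j$ restricts the parameter to the hyperplane $u_j^\perp$, where $u_j$ is the normalized $j$-th column of $\Sigma^{-1/2}$. We have $u_j'\theta=\theta_j$, and we put $\hat\theta_j=u_j'\hat\theta$. The tested column may be replaced by $\Xi u_j$, which is independent of the base design.

**Lemma 1** *Assume (A) with $\kappa<1/2$. For every fixed $R$ there is $c_R>0$ such that, with high probability, $\|\Xi\|\le2\sqrt n$ and the Hessian of $L(\Xi b)$ is at least $c_RnI$ on $|b|\le R$. If $\kappa<\kappa^*$, then with high probability*

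$$L(\Xi b)-L(\Xi\hat\theta)\ge cn\min(|b-\hat\theta|^2,|b-\hat\theta|)\quad\text{for all }b, \tag{9}$$

*and the restrictions of $\Xi$ to all subspaces are $K$-regular with a common $K$.*

**Proof of Lemma 1** The argument for the Hessian follows [14]. The norm bound is standard. Given that bound, for $|b|\le R$ at most $\epsilon n$ coordinates of $\Xi b$ exceed $2R/\sqrt\epsilon$ in absolute value.

For small $\epsilon$, a given submatrix with $\lceil(1-\epsilon)n\rceil$ rows has smallest singular value at least $\sqrt n/10$, except with probability $e^{-n/200}$. If $\epsilon$ is small enough, a union bound covers all such submatrices. This proves the Hessian bound.

By (4), $|\hat\theta|$ is bounded with high probability, so convexity gives (9). At the minimizer over any subspace, the left side of (9) is at most $L(0)=n\log2$. All these minimizers therefore lie in a fixed ball, and regularity follows. □

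**Proof of Theorem 2** Theorem 1 provides the upper bounds. For the lower bounds, condition on a regular base. Since $\chi^2_1$ has a decreasing hazard rate,

$$p(x+\epsilon|1)\ge p(\epsilon|1)\,p(x|1),\qquad x,\epsilon\ge0. \tag{10}$$

By (P) and the Cauchy–Schwarz inequality, $\Psi(d)\ge d/\omega-2\varepsilon_n$ for $0\le d/\omega\le n^{1/7}$. The function $\Psi$ is nondecreasing and $D$ is distributed as $N_1$. So (6) gives

$$P(\Psi(D)\ge x\mid Y,X_0)\ge p(x+3\varepsilon_n|1)-e^{-cn^{1/5}}=(1-o(1))\,p(x|1)$$

uniformly for $x\le n^{1/8}$.

Next, apply (6) to $D$ and (P) to the $B$ noise sequences. For $s\ge1$ this yields

$$P(S\ge s\mid Y,X_0)\ge P\big(\chi^2_{2s}\le B(\chi^2_1-2\varepsilon_n)\big)-p(n^{1/7}|1)-(B+1)e^{-cn^{1/6}}.$$

By (10), the first term on the right is at least $p(2\varepsilon_n|1)G_B(s)$. The other two terms are $o(\exp(-n^{1/8}))$. It remains to multiply by the probability of regularity. The last assertion of the theorem follows from Lemma 1. □

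**Proof of Theorem 3** By rotation invariance, the direction of $\hat\theta_\perp$ is uniform in $\theta^\perp$. Together with (4) this gives

$$\sqrt n\,\hat\theta_j=(\mu_*+o_P(1))\sqrt n\,\theta_j+(\sigma_*+o_P(1))T_j. \tag{11}$$

Here the $T_j$ are centered normal variables with variances at most 1, and the $o_P(1)$ terms do not depend on $j$.

Add an index $j=0$ corresponding to a fixed unit vector $u_0\perp\theta$, for which $T_0$ has variance 1. Call $j$ *weak* if $n\theta_j^2\le\log^2n$. All null indices are weak. Write $r_j,\nu_j,\omega_j$ for the quantities of Proposition 2 when the base corresponds to $u_j^\perp$.

*Step 1: the expansion holds for weak indices.* Given $Y$ and this base, the coordinates of $\Xi u_j$ are independent. Each has a density of the form $e^\psi/\mathbf Ee^{\psi(Z)}$ with respect to $N(0,1)$, where $\psi$ is $|\theta_j|$-Lipschitz because $\log g$ is 1-Lipschitz. By Jensen's inequality and Gaussian concentration, the second moment of this density is at most $e^{2\theta_j^2}$.

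An event of standard normal probability $\epsilon$ thus has conditional probability at most $\sqrt\epsilon\,e^{n\theta_j^2}$. Hence the conclusions of Proposition 2 for $k=1$ hold with $z_1=\Xi u_j$, with high probability for all weak $j$ simultaneously. Put $\varrho_j=\sqrt n|r_j|/\nu_j$. We obtain, uniformly over weak $j$,

$$\sqrt{D_j/\omega_j}=\sqrt n\,|\hat\theta_j|/\varrho_j+o_P(1). \tag{12}$$

*Step 2: the scale factors.* The full fit is the fit of base $j$ with offset $\eta=\hat\theta_j\Xi u_j$. By (11), $|\eta|=O_P(\log n)$ uniformly over weak $j$.

By (7), $r_j$ is within $|\eta|/4$ of the full residual vector. By (8), $\nu_j$ is within $O_P(\sqrt n\log n)$ of the trace of (7) for the full model; here we use that enlarging $P$ by rank one changes this trace by at most $1/4$. Therefore $\varrho_j/\varrho_0\to1$ and $\omega_j/\omega_0\to1$ in probability, uniformly over weak $j$.

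For $j=0$, Proposition 2 gives $\sqrt n\hat\theta_0=\varrho_0\zeta+o_P(1)$, where $\zeta$ is standard normal and independent of $\varrho_0$. (Set $\varrho_0=1$ if the base is not regular.) Comparing characteristic functions with (11), we get $\mathbf Ee^{-s^2\varrho_0^2/2}\to e^{-s^2\sigma_*^2/2}$ for all $s$. Hence $\varrho_0\xrightarrow{P}\sigma_*$.

*Step 3: part (i).* Union bounds give

$$\max_{j\in t}|T_j|\le(\sqrt\vartheta+o_P(1))\sqrt{2\log M},\qquad\max_j|T_j|\le(1+o_P(1))\sqrt{2\log M}.$$

By (11) and (12), there is $\delta>0$ such that with high probability

$$\max_{j\notin t}D_j/\omega_j\le(2+\delta)\log M,\qquad D_j/\omega_j\ge2(1+\delta)\log M\quad\text{for all weak }j\in t.$$

For the other $j\in t$, (9) and (11) give $D_j\ge c\log^2n$. Together with Step 2, this shows that the true variables come first in the ordering.

Now condition on the data and use (P) and the monotonicity of $J$. Outside events of total probability $o(1)$, the count $S$ of each true variable is at least a Poisson variable with mean $B(1+\delta/2)\log M$. Such a variable falls below $B(1+\delta/4)\log M$ with probability at most $M^{-cB}=o(1/M)$.

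By (3), all true variables then have $\hat p_j\le M^{-1-\delta/5}\le\alpha_n/M$ for large $n$. Corollary 1 completes the proof of (i).

*Step 4: part (ii).* Let $j\in t$ minimize $\theta_j^2$. By (11) and (12), with high probability $D_j/\omega_j\le2(1-\delta)\log M$ for some $\delta\in(0,1)$. By (P), its count is at most $B(1-\delta/2)\log M$ with high probability. The lower bound in (3) then gives $\hat p_j>1/M$, so $j\notin\hat t$. □

The proof of Theorem 4 needs a quantitative version of the argument in [5]. Multiply row $i$ of $\Xi$ by $2y_i-1$. Its component along $\theta$ then has the law of $V$, with $|\theta|$ in place of $\gamma$. The orthogonal components are independent and standard normal.

In a suitable basis of $u_j^\perp$, the signed design therefore has one column with entries distributed as $V_q$, where $q=\theta_j^2/|\theta|^2$. Its other columns are independent and standard normal. Adding noise variables adds standard normal columns. Any model containing $t$ has the same form with $q=0$.

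**Lemma 2** *Let a signed design consist of such a column $\mathbf v$, with parameters converging to $(\gamma,q)$, and $m$ independent standard normal columns, where $m/n\to\kappa'$. Let $L^*$ be the infimum of its logistic loss.*

*(a) If $\kappa'<h(q)$, then $L^*\ge cn$ with high probability.*

*(b) For every $\epsilon>0$ there is $\delta>0$ such that $\kappa'>h(q)-\delta$ implies $L^*\le\epsilon n$ with high probability.*

*(c) If $\kappa'>h(q)$, then $L^*=0$ with high probability.*

**Proof of Lemma 2** Let $\mathcal H$ be the binary entropy. Since $\log(1+e^{-u})=\max_{0\le r\le1}\{\mathcal H(r)-ru\}$, the minimax theorem gives

$$L^*=\max\Big\{\sum_i\mathcal H(r_i):\ r\in[0,1]^n,\ r\perp\mathbf v,\ r\in E\Big\}.$$

Here $E$ is the orthogonal complement of the $m$ normal columns. We may assume $m<n$. We use two facts about this uniformly distributed subspace, each valid for any fixed $\delta>0$.

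- Let $U$ be a closed subset of the unit sphere with $\mathbf E\sup_{r\in U}r'z\le\sqrt m-\delta\sqrt n$, where $z\sim N(0,I_n)$. Then $E$ misses $U$ with high probability [8].
- Let a closed convex cone have projection $\Pi$ satisfying $\mathbf E|\Pi z|^2\ge m+\delta n$. Then $E$ meets the cone nontrivially with high probability ([1], Theorem I).

We apply them given $\mathbf v$. The laws of large numbers used below carry over to conditional expectations by uniform integrability.

Let $a$ attain the minimum in $h=h(q)$, and put $Q=(Z-aV_q)_+$. Then $\mathbf EQV_q=0$ and $\mathbf EQ^2=\mathbf EQZ=h$. Let $\mathbf Q=(z-a\mathbf v)_+$. For every unit vector $r\ge0$ orthogonal to $\mathbf v$,

$$r'z\le r'\mathbf Q\le|\mathbf Q|=\sqrt{nh}\,(1+o_P(1)).$$

The first fact now gives (c).

If $r\in[0,1]^n$ and $\sum_i\mathcal H(r_i)\ge\epsilon n$, then $|r|\ge c_\epsilon\sqrt n$. So the coordinates of $r/|r|$ are at most $1/(c_\epsilon\sqrt n)$. The variable $Q$ is unbounded. Hence, with high probability, all such unit vectors lie at distance at least some $\delta_1>0$ from $\mathbf Q/|\mathbf Q|$. For them the last bound improves by the factor $1-\delta_1^2/2$. The first fact gives (b).

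For (a), truncate the coordinates of $\mathbf Q$ at a large constant $T$. Restore orthogonality to $\mathbf v$ by adding a nonnegative multiple of the indicator of $\{i:\mathbf v_i>0\}$ or of $\{i:\mathbf v_i<0\}$. The limit in probability of this multiple tends to 0 as $T\to\infty$.

For $T$ large, the resulting vector $r$ therefore satisfies $r'z/|r|\ge\sqrt{n(h+\kappa')/2}$ with high probability. For a suitable constant $T'$ it also lies, with high probability, in the closed convex cone

$$\Big\{r\ge0:\ r\perp\mathbf v,\ \max_ir_i\le T'n^{-1}\sum_ir_i\Big\}.$$

For this cone $|\Pi z|\ge r'z/|r|$, so by the second fact $E$ contains a nonzero element of it. Scale this element so that $\max_ir_i=1/2$. Then $L^*\ge\sum_i\mathcal H(r_i)\ge\sum_ir_i\ge n/(2T')$. □

**Proof of Theorem 4** Combining the two normal terms gives $\mathbf E(Z-aV_q)_+^2\ge(1+a^2q)\kappa^*$. At $a=0$ the left side equals $1/2>\kappa^*$. As the minimum over $a$ is attained, $\kappa^*<h(q)\le1/2$ for $q>0$.

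Suppose first that $\kappa<\kappa^*$. By (9) and (11), $D_j\ge cn$ for $j\in t$ with high probability. By Proposition 2, $\max_{j\notin t}D_j=O_P(\log n)$. By (P), with high probability $J(D_j)\ge\log^2n$ for each true variable and each noise sequence. Now (3) and Corollary 1 give $P(\hat t=t)\to1$.

Let $\kappa^*\le\kappa<\kappa^{**}$. For each $j\in t$ and each noise sequence, consider the model $f\setminus\{j\}$ enlarged by $2\lceil\log^2n\rceil$ noise variables. By Lemma 2(a), with high probability all these finitely many models have loss at least $c_1n$, for some $c_1>0$.

Divide the null variables into a fixed, large number of nearly equal blocks. By Lemma 2(b) with $q=0$, deleting any one block leaves loss at most $c_1n/2$ with high probability. The same bound then holds for $f$ and for all models $f\setminus\{j\}$ with $j\notin t$.

So the true variables come first in the ordering, and again $J(D_j)\ge\log^2n$ for each of them. This completes the proof of (i).

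If $\kappa>\kappa^*$, the block argument with Lemma 2(c) gives $D_j=0$ for all $j\notin t$ with high probability. For $j\in t$, Lemma 2 gives $D_j>0$ when $\kappa<h(q_j)$ and $D_j=0$ when $\kappa>h(q_j)$. Since $D_j=0$ forces $\hat p_j=1$, this proves (iii) and the first equality in (ii).

It remains to treat $BIC_{IO}$ in (ii). By Lemma 1, the estimator in model $t$ is consistent, and every proper submodel of $t$ has deviance at least $cn$ from it. This excludes underfitting.

The null variables follow in their fixed order of indices. Let $E_k$ be the parameter space of $t$ enlarged by the first $k$ of them. Let $U_k$ be the projection onto $E_k$ of the score at $\theta$. Given $Y$ and the true columns, the successive new coordinates of this score are independent centered normal variables with variance at most $n$. Hence $|U_k|^2/n=O_P(k)$ uniformly in $k\ge1$.

For $k\le2n/\log n$ we thus have $|U_k|=o_P(n)$ uniformly. Lemma 1 then bounds the deviance of $E_k$ from $t$ by $C|U_k|^2/n$. With high probability this is less than $k\log n$ for all such $k$. For larger $k$ the deviance is at most $2n\log2<k\log n$. □
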